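# THE SQUARE-ROOT LAW, PRICE MANIPULATION, AND PORTFOLIO CHOICE

Claude

*Autonomous unpublished manuscript*

The square-root law ties the price impact of an order to its size, not to its speed. We show that any smooth, strictly concave, sublinear law of this kind is compatible with the absence of price manipulation, if it is imposed on orders that retrace an earlier move. Under locality and boundedness conditions, absence of manipulation then determines impact on all retracements: it is a classical hysteresis operator. The resulting rebalancing problem has an infinite-dimensional state, yet we solve it exactly for a Brownian target and a long-run quadratic criterion. For a long-only investor with power utility, geometric Brownian prices, and a bounded law equal to $\lambda q^\alpha$ for small orders, the equivalent safe rate falls by an explicit multiple of $\lambda^{2/(3-\alpha)}$ as $\lambda\downarrow0$. For the square-root law the exponent is $4/5$, and the constant is given by a zero of a Bessel function.

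KEY WORDS: Price Impact, Square-Root Law, Price Manipulation, Hysteresis, Singular Control.

MATHEMATICS SUBJECT CLASSIFICATION (2020): 91G10, 93E20, 47J40

JEL CLASSIFICATION: G11, G12

## 1. INTRODUCTION

A large order moves prices roughly in proportion to the square root of its size, and this move is reported to depend little on how long execution takes (Tóth et al., 2011; Bouchaud et al., 2018). Portfolio theory has mostly worked with a different square root. In Guasoni and Weber (2020) and its extensions, impact is a power $\alpha$ of the trading *speed*, so any order is almost free if it is executed slowly enough. There is a reason for this substitution. Impact that depends on size alone cannot fade during execution, and nonlinear impact that persists is a well-known source of price manipulation (Huberman and Stanzl, 2004; Gatheral, 2010).

This paper solves portfolio choice problems in which impact depends on size. It proceeds in three steps.

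The first step finds the model. A strictly concave law $F$ cannot restart at every change of direction, for orders of all sizes, without allowing manipulation. We therefore require it to restart only for trades that stay within the range of the move that they reverse, and to be an upper bound for all other orders. Theorem 3 shows that a manipulation-free model with these properties exists, and that any two such models agree on those trades. The model remembers a nested sequence of past turning points.

The second step solves the control problem that this memory creates. An investor tracks a Brownian target with volatility $\varsigma$, loses $\kappa Z^2$ per unit of time at distance $Z$ from it, and pays impact plus a half-spread $\varepsilon\ge0$. With $\rho=\varsigma^2/\kappa$, the solution reduces to one scalar equation,

$$
4\,b(h)\,b'(h)\,\big(h+2b(h)\big)=-\rho\,hF''(h),\qquad b(0)=\big(\tfrac34\rho\varepsilon\big)^{1/3}. \tag{1}
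$$

The minimal long-run loss is exactly $\kappa\,b(\infty)^2$, for frictions of any size (Theorem 5). If $\varepsilon>0$, it is optimal to extend an order of current size $h$ when the distance to the target reaches $b(h)$.

The third step returns to the investor of Guasoni and Weber (2020), who has relative risk aversion $\gamma$ and frictionless weight $\bar Y\in(0,1)$ in an asset with volatility $\sigma$. Suppose that there is no spread, that positions are long-only, and that the law is bounded and equals $\lambda\sqrt q$ for small orders. Then the equivalent safe rate falls by

$$
\frac{\gamma\sigma^2}{2}\left(\frac{5j}{8\sqrt2}\,\frac{\bar Y^2(1-\bar Y)^2}{\gamma}\,\lambda\right)^{4/5}+O(\lambda), \tag{2}
$$

where $j\approx1.751$ is the first positive zero of the Bessel function $J_{-2/5}$ (Theorem 7). With a square root of speed, the exponent is $4/7$.

Section 2 discusses earlier work. Section 3 builds the model, section 4 states the main results, and section 5 draws their implications. Section 6 explains where (1) comes from. Proofs are in the appendix.

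## 2. LITERATURE REVIEW

Portfolio choice with impact that is a power of *speed* was solved by Guasoni and Weber (2020). Cayé et al. (2020) extend their asymptotics to general price dynamics, Bayraktar et al. (2021) treat several assets, and Gonon et al. (2021) study equilibrium. In these papers impact disappears as soon as trading stops. The present model lies at the other extreme: impact is undone by trades and not by the passage of time. This is unavoidable if the law is to hold for every execution schedule, including those with pauses. Both extremes are idealizations, and the results below do not cover impact that decays.

For *persistent* impact, Huberman and Stanzl (2004) show that a time-independent permanent impact of each trade must be linear. The uniqueness proof below adapts their idea of pumping the price while holding a large position. Gatheral (2010) finds restrictions on nonlinear functions of speed followed by decay, and Lee (2026) shows that a power of speed with a power-law kernel admits manipulation unless it is linear.

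Several models reconcile concavity with the absence of manipulation in a particular regime. In Guéant (2013), a concave law holds for orders that start from one fixed position. In Alfonsi et al. (2010), it holds for fast orders that start from a market at rest, and Hey et al. (2025) solve risk-neutral trading problems in that setting. In Donier et al. (2015), the square root emerges at high participation rates. Itkin (2026) obtains a square-root regime over an intermediate range of sizes. Here the law is exact at every speed and from every position, for every order that retraces an earlier move.

The operator that emerges is not new. It is the Prandtl–Ishlinskii operator of plasticity, whose memory follows the rules of Masing and Madelung. Its basic properties, including the energy identity (6), are classical (Brokate and Sprekels, 1996), as is its link with rainflow cycle counting (Brokate et al., 1996). We reprove what we need. Krejčí et al. (2014) use related operators to describe momentum traders, and Shi et al. (2019) find a threshold policy with a bounded optimality gap for batteries with rainflow costs. To our knowledge, the characterization through absence of manipulation, the exact solution (1), and the expansion (2) are new.

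## 3. MODEL AND PRELIMINARIES

### 3.1. Impact Laws and Impact Rules

**Definition 1.** An *impact law* is a continuous function $F$ on $[0,\infty)$, of class $C^2$ on $(0,\infty)$, with $F(0)=0$, $F''<0$ and $F'(\infty)=0$. It is extended to $\mathbb R$ as an odd function.

The main example is $F(q)=\lambda q^\alpha$ with $\alpha\in(0,1)$. Setting $\nu(dh)=-F''(h)\,dh$ on $(0,\infty)$ gives

$$
F'(q)=\nu(q,\infty),\qquad F(q)=\int\min(q,h)\,\nu(dh),\qquad q>0. \tag{3}
$$

A law describes one order, whereas portfolio choice requires the impact of any sequence of trades. A *schedule* is a continuous function $\theta$ on $[0,\infty)$ of locally finite variation, with $\theta_0=0$, which records cumulative net purchases. Write $\|\theta\|_t$ for its variation on $[0,t]$, and $\theta_t^*=\max_{s\le t}|\theta_s|$.

An *impact rule* assigns to each schedule, without anticipation, a continuous function $I$ with $I_0=0$. It is the difference between the execution price and the unaffected price. The rule is *manipulation-free* if $\int_0^TI\,d\theta\ge0$ whenever $\theta_T=0$.

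An interval $[s_0,s]$ is a *swing* if $\theta$ stays between $\theta_{s_0}$ and $\theta_s$ on it. An interval $[s,t]$ is a *retracement* if there is a swing $[s_0,s]$ such that $\theta$ also stays between $\theta_{s_0}$ and $\theta_s$ on $[s,t]$. Neither notion requires monotone trading.

**Definition 2.** An impact rule *obeys the law* $F$ if:

(a) whenever $\theta$ is monotone on $[s,t]$, one has $|I_t-I_s|\le F(|\theta_t-\theta_s|)$, and $I_t-I_s=F(\theta_t-\theta_s)$ if in addition $[s,t]$ is a retracement;

(b) on a retracement $[s,t]$, the increment $I_t-I_s$ depends only on the trades $(\theta_{s+u}-\theta_s)_{0\le u\le t-s}$.

Condition (b) says that a reversal restarts the market within the range of the reversed move. It does not specify the impact of a mix of purchases and sales.

### 3.2. Absence of Manipulation

For $h>0$, decompose a schedule as $\theta=r^h+\eta^h$ by reflection in an interval of length $h$. That is, $\eta^h$ is a schedule, and

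$$
|r^h|\le \tfrac h2,\qquad \eta^h\text{ increases only when }r^h=\tfrac h2,\qquad \eta^h\text{ decreases only when }r^h=-\tfrac h2 . \tag{4}
$$

Here and below, "increases only when" means that the positive part of the Stieltjes measure is carried by that set. The Skorokhod problem (4) has a unique solution from any starting point in the interval (Kruk et al., 2007). Set $r^0=0$ and $\eta^0=\theta$. The *reflection rule* is

$$
I_t=\int r^h_t\,\nu(dh). \tag{5}
$$

**Theorem 3.** *Let $F$ be an impact law.*

*(i) The reflection rule obeys $F$ and is manipulation-free. In fact, for every schedule,*

$$
\int_0^TI\,d\theta=\frac12\int (r^h_T)^2\,\nu(dh)+\frac12\int h\,\|\eta^h\|_T\,\nu(dh). \tag{6}
$$

*(ii) Any manipulation-free rule that obeys $F$ has the same increment as the reflection rule on every retracement.*

Thus, once a swing has occurred, the model is determined for as long as the position stays in its range. The choice $r^h_0=0$ fixes a symmetric initial memory, under which the very first order has impact $F(2q)/2$.

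**Remark 4.** The equality in (a) cannot be extended to all orders that start at a change of direction. The trades $+2,-1,+2,-3$ would then raise the price by $2F(2)-F(1)-F(3)>0$ at a fixed cost. Repeating them while holding a large position is a manipulation, as in the proof of Theorem 3(ii).

From now on impact is given by (5). With a half-spread $\varepsilon\ge0$, the cumulative trading cost is

$$
K_t=\int_0^tI\,d\theta+\varepsilon\|\theta\|_t . \tag{7}
$$

### 3.3. Market and Preferences

Let $W$ be a Brownian motion on a filtered probability space that satisfies the usual conditions. We consider two investors.

The first tracks the target $\xi=\varsigma W$. For $\kappa,\varsigma>0$, she minimizes over all adapted schedules

$$
J(\theta)=\limsup_{T\to\infty}\frac{J_T(\theta)}T,\qquad J_T(\theta)=E\left[\kappa\int_0^TZ_t^2\,dt+K_T\right],\qquad Z=\xi-\theta. \tag{8}
$$

This is the loss of a mean-variance investor who hedges a Brownian exposure, as in Gonon et al. (2021).

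The second has relative risk aversion $0<\gamma\ne1$. She trades a safe asset with zero rate and a risky asset with unaffected price $dS/S=\mu\,dt+\sigma\,dW$, where $\bar Y=\mu/(\gamma\sigma^2)\in(0,1)$. Following Guasoni and Weber (2020), orders are measured as fractions of wealth $X$ and impact is relative. The schedule is then cumulative wealth turnover, denoted by $U$, and purchases and sales take place at $S(1+I\pm\varepsilon)$. With $I$ and $K$ computed from $U$, wealth and the risky weight $Y$ satisfy

$$
\frac{dX}{X}=Y(\mu\,dt+\sigma\,dW)-dK,\qquad dY=m(Y)\,dt+\varsigma(Y)\,dW+dU+Y\,dK, \tag{9}
$$

where $m(y)=y(1-y)(\mu-\sigma^2y)$ and $\varsigma(y)=\sigma y(1-y)$.

Fix $X_0>0$ and $Y_0=\bar Y$. An adapted schedule $U$ is *admissible* if (9) has a solution with $Y\in[0,1]$ at all times. The investor maximizes the equivalent safe rate

$$
\operatorname{ESR}(U)=\limsup_{T\to\infty}\frac1T\log E\big[X_T^{1-\gamma}\big]^{\frac1{1-\gamma}} .
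$$

## 4. MAIN RESULTS

Set $\rho=\varsigma^2/\kappa$ and $b_0=(\frac34\rho\varepsilon)^{1/3}$. Equation (1) is understood in the integral form

$$
b(h)^2=b_0^2+\frac\rho2\int_0^h\frac{q\,\nu(dq)}{q+2b(q)} . \tag{10}
$$

By Lemma 10 below, it has a unique continuous solution $b\ge0$, which increases strictly to a finite limit $\bar b$.

The optimal thresholds depend on past trades through

$$
H_t^\pm=\max\{h\ge0:\ r_t^h=\pm h/2\}.
$$

These are the sizes of the purchase and of the sale in progress, as the market remembers them. At least one of the two is zero. The *threshold policy* is described by

$$
\begin{gathered}
-b(H_t^-)\le Z_t\le b(H_t^+)\quad\text{for all }t,\\
\theta\text{ increases only when }Z=b(H^+),\qquad \theta\text{ decreases only when }Z=-b(H^-).
\end{gathered} \tag{11}
$$

**Theorem 5.** *For every impact law $F$ and every $\varepsilon\ge0$, the value of problem (8) is*

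$$
\inf_\theta J(\theta)=\kappa\,\bar b^{\,2}.
$$

*If $\varepsilon>0$, there is an adapted schedule $\hat\theta^\varepsilon$ that satisfies (11) and trades only on a Lebesgue-null set of times. This schedule is optimal. If $\varepsilon=0$, then for each $\delta>0$ the schedule $\hat\theta^\delta$ is within $\kappa(\frac34\rho\delta)^{2/3}$ of the infimum.*

For power laws the parameters scale out. For $t_0\ge0$, let $\tau_\alpha(t_0)$ be the explosion time of

$$
v'(t)=v(t)^{1/\alpha}+2\sqrt t,\qquad v(t_0)=0. \tag{12}
$$

**Corollary 6.** *If $F(q)=\lambda q^\alpha$ with $\alpha\in(0,1)$, then*

$$
\bar b^{\,2}=\ell^2\,\tau_\alpha\big(b_0^2/\ell^2\big),\qquad \ell=\Big(\frac{1-\alpha}2\,\rho\lambda\Big)^{\frac1{3-\alpha}} . \tag{13}
$$

*For the square-root law, $\tau_{1/2}(0)=\big(5j/(4\sqrt2)\big)^{4/5}\approx1.418$, where $j$ is the first positive zero of $J_{-2/5}$.*

Now consider the second investor. Her turnover can drift without bound, so the law must level off for large orders to keep execution prices positive. How it levels off does not matter at the leading order.

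**Theorem 7.** *Let $f$ be an impact law with $\int_0^\infty q^2|f''(q)|\,dq<\infty$ and $f(q)=q^\alpha$ near zero, where $\alpha\in(0,1)$. Let $F=\lambda f$, and define $b_0$ and $\ell$ with*

$$
\kappa=\frac{\gamma\sigma^2}2,\qquad \varsigma=\varsigma(\bar Y),\qquad\text{so that}\qquad\rho=\frac{2\bar Y^2(1-\bar Y)^2}\gamma .
$$

*Then, as $\lambda\downarrow0$ and uniformly in $\varepsilon\in[0,\lambda]$,*

$$
\sup_{U\text{ admissible}}\operatorname{ESR}(U)=\frac{\mu^2}{2\gamma\sigma^2}-\frac{\gamma\sigma^2}2\,\ell^2\,\tau_\alpha\big(b_0^2/\ell^2\big)+O(\lambda). \tag{14}
$$

*The expansion is attained by an admissible schedule that satisfies (11) with $\theta=U$ and $Z=\bar Y-Y$, where $b$ solves (10) for the law $F$ and the half-spread $\varepsilon+\lambda^{3/2}$.*

Formula (2) is the case $\alpha=1/2$, $\varepsilon=0$.

## 5. IMPLICATIONS

### 5.1. Trading Strategies

The threshold for *starting* an order is $b_0$, which is the classical no-trade boundary for the spread alone (cf. Gerhold et al., 2014). Impact has no effect on it, however large. Impact governs the decision to *continue*: the larger the order already executed, the farther the target must be before the investor adds to it. For a power law without spread, (12) shows that $b(h)$ grows like $h^{\alpha/3}$ for small $h$.

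When a purchase has bought back all of the preceding sale, the market forgets that round trip, and $H^+$ jumps to the size of the older purchase. The investor then pauses until the target reaches the higher threshold of that older order. The distance to the target never exceeds $\bar b$, and the total loss rate equals the tracking loss at that distance.

### 5.2. Equivalent Safe Rate

Without a spread, the loss in (14) is of order $\lambda^{2/(3-\alpha)}$, whereas Guasoni and Weber (2020) find $\lambda^{2/(3+\alpha)}$ when impact depends on speed. Both exponents tend to the value $2/3$ of proportional costs as $\alpha\downarrow0$, but they move in opposite directions as $\alpha$ grows.

The coefficient $\lambda$ has different units in the two models. In both, however, it scales as the investor's size to the power $\alpha$ when market depth is fixed. For $\alpha=1/2$, the annual loss therefore grows as size to the power $2/5$, compared with $2/7$ under impact that depends on speed.

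### 5.3. Trading Volume

**Proposition 8.** *For $\varepsilon>0$, the optimal schedule in Theorem 5 satisfies*

$$
\lim_{T\to\infty}\frac{E\|\hat\theta^\varepsilon\|_T}T=\frac{\varsigma^2}{2\bar b}\exp\left(\int_0^\infty\frac{h\,b'(h)}{b(h)\,(h+2b(h))}\,dh\right).
$$

*For a power law, this limit stays bounded as $\varepsilon\downarrow0$.*

Thus impact alone keeps volume bounded, even though the threshold for starting an order vanishes with the spread.

## 6. HEURISTICS

This section is informal and is not used in the proofs.

The first term in (6) does not accumulate over time. The second is a sum of proportional costs, one for each layer $h$, charged on a process $\eta^h$ that stays within $h/2$ of the position. The tracking loss also splits into slices:

$$
\kappa Z^2=\int_0^\infty2\kappa x\,1_{\{|Z|>x\}}\,dx .
$$

Pair slice $x$ with layer $h$. The slice must be paid whenever $|\xi-\eta^h|>x+h/2$. Taken alone, the pair offers two choices. The investor can leave $\eta^h$ still and, in the long run, pay $2\kappa x\,dx$ per unit of time. Or she can keep $\xi-\eta^h$ in an interval of length $h+2x$, which takes $\varsigma^2/(h+2x)$ units of volume per unit of time, at the unit cost $\frac h2\nu(dh)$. She is indifferent when

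$$
2\kappa x\,dx=\frac{\varsigma^2}{h+2x}\,\frac h2\,\nu(dh),
$$

which is (1) with $x=b(h)$. Under this pairing, every slice below $\bar b$ costs at least $2\kappa x\,dx$ whatever she does, for a total of $\kappa\bar b^2$. The policy (11) meets all these bounds at once.

## APPENDIX A

### A.1. Proof of Theorem 3

**Lemma 9.** *For every schedule:*

*(i) $|r^h_t|\le\min(h/2,\theta^*_t)$.*

*(ii) $|\eta^h-\eta^k|\le|h-k|/2$. Hence $h\mapsto\eta^h_t+h/2$ is continuous and nondecreasing, and $\{h:r^h_t=\pm h/2\}=[0,H_t^\pm]$.*

*(iii) $d\eta^h=1_{\{|r^h|=h/2\}}\,d\theta$. Hence the measure $d\|\eta^h\|$ is nonincreasing in $h$.*

*(iv) If $\theta$ is nondecreasing on $[s,t]$, then $r_t^h=\min(\theta_t-\eta^h_s,h/2)$. The symmetric formula holds if it is nonincreasing.*

*Proof.* (i) If $\theta^*_t\le h/2$, then $\eta^h=0$ on $[0,t]$ by uniqueness.

(ii) Let $k<h$. The function $\eta^h-\eta^k=r^k-r^h$ starts at zero and increases only when $r^h=h/2$ or $r^k=-k/2$. At those times it is at most $(h-k)/2$, so it never exceeds this level. The lower bound is symmetric. For the last claim, note that $r^h=\pm h/2$ exactly when $\eta^h\pm h/2=\theta$.

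(iii) The measure $d\eta^h$ is carried by $\{|r^h|=h/2\}$. The measure $dr^h$ vanishes there, because a continuous function of finite variation has no variation on a level set. These sets shrink as $h$ grows, by (ii).

(iv) The formula solves (4). $\square$

*Proof of Theorem 3(i).* By Lemma 9(i) and (3), the integral (5) is finite and continuous in $t$. By (4),

$$
\int_0^Tr^h\,d\theta=\frac12(r^h_T)^2+\frac h2\|\eta^h\|_T ,
$$

and Fubini's theorem gives (6). If $\theta$ moves monotonically by $q\ge0$, each $r^h$ moves by at most $\min(q,h)$. This gives the inequality in (a).

Let $[s,t]$ be a retracement of the swing $[s_0,s]$. By symmetry, assume $Q=\theta_{s_0}-\theta_s\ge0$. During the swing, $\eta^h$ decreases only when $\eta^h=\theta+h/2\ge\theta_s+h/2$. Also $\eta^h_{s_0}\ge\theta_{s_0}-h/2$. Therefore

$$
\min\big(\theta_{s_0}-h/2,\ \theta_s+h/2\big)\le\eta_s^h\le\theta_s+h/2 .
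$$

If $h\le Q$, it follows that $r^h_s=-h/2$. If $h>Q$, it follows that $[\theta_s,\theta_{s_0}]\subset[\eta^h_s-h/2,\eta^h_s+h/2]$, so $\eta^h$ is constant on $[s,t]$.

In both cases, $r^h$ has on $[s,t]$ the increments of the reflection started from $-h/2$ and driven by $\theta-\theta_s\in[0,Q]$. This proves (b). For a monotone purchase of $q$, these increments are $\min(q,h)$, and (3) gives the equality in (a). $\square$

*Proof of Theorem 3(ii).* Let $I$ be any manipulation-free rule that obeys $F$.

*Step 1: if $[s,t]$ is both a retracement and a swing, then $I_t-I_s=F(\theta_t-\theta_s)$.*

Let $q=\theta_t-\theta_s$. If $q=0$, then $\theta$ is constant on $[s,t]$ and (a) applies. By symmetry assume $q>0$. Let $e$ denote the trades on $[s,t]$, and set $\Delta=I_t-I_s-F(q)$.

For $y\in\mathbb R$ and $n\in\mathbb N$, consider the following round trip. Move monotonically to $y+q$, and then down to $y$. Repeat $n$ times the cycle that consists of $e$ followed by a sale of $q$ at unit speed. Finally, move monotonically from $y$ to zero.

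Each copy of $e$ retraces the preceding sale, and each sale in a cycle retraces the preceding copy of $e$. Initial segments of retracements are retracements. By (a) and (b), the increments of $I$ are thus the same throughout every cycle, and they add up to $\Delta$ per cycle. A cycle has zero net trade, so its cost is a number $c$ that depends neither on the cycle nor on $y$ and $n$.

By the inequality in (a), the first two legs cost $O(1)$ and the last leg costs $-yn\Delta+O(1)$, with bounds that depend on $y$ but not on $n$. The total cost is $n(c-y\Delta)+O(1)$. If $\Delta\ne0$, choosing $y\Delta>c$ and $n$ large gives a manipulation. Hence $\Delta=0$.

*Step 2: general retracements.* On a retracement $[s,t]$, the value $\theta_s$ is an extremum of $\theta$, say a minimum. Set $t_0=s$. Let $t_1$ be the last maximum point of $\theta$ on $[t_0,t]$, let $t_2$ be the last minimum point on $[t_1,t]$, and so on. Each $[t_k,t_{k+1}]$ is a swing and a retracement.

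The times $t_k$ increase to some $t_\infty\le t$. On $[t_\infty,t]$ the schedule lies between $\theta_{t_k}$ and $\theta_{t_{k+1}}$ for every $k$, so it is constant there. By (a), so is $I$. Step 1 and continuity give

$$
I_t-I_s=\sum_{k\ge0}F(\theta_{t_{k+1}}-\theta_{t_k}).
$$

By part (i), the same formula holds for the reflection rule. $\square$

### A.2. Proofs of Theorem 5 and Corollary 6

**Lemma 10.** *For each $b_0\ge0$, equation (10) has a unique continuous solution $b\ge0$. On $(0,\infty)$ it is $C^1$, with $b'>0$ and $\bar b^2-b(h)^2\le\frac\rho2F'(h)$. If $\tilde b$ is the solution with $\tilde b_0\ge b_0$, then*

$$
0\le\tilde b^2-b^2\le\tilde b_0^2-b_0^2 . \tag{15}
$$

*Proof.* By (3), the measure $q\,\nu(dq)$ is finite on bounded intervals. If $b_0>0$, the integrand in (10) is Lipschitz in $b^2\ge b_0^2$, so Picard iteration gives a solution.

The integrand decreases in $b$. Hence $|\tilde b^2-b^2|$ is nonincreasing for any two solutions, which gives uniqueness and (15). Letting $b_0\downarrow0$, monotone convergence gives a solution for $b_0=0$.

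The remaining claims follow from (10), because $\nu$ has a positive continuous density and $q/(q+2b)\le1$. $\square$

By (6), the trading cost splits as $K=G+D$, where

$$
G_t=\frac12\int(r^h_t)^2\,\nu(dh),\qquad D_t=\varepsilon\|\theta\|_t+\frac12\int h\,\|\eta^h\|_t\,\nu(dh).
$$

Both are continuous and nonnegative, and $D$ is nondecreasing.

For $x\in(0,\bar b)$, set $h(x)=0$ if $x\le b_0$, and $h(x)=b^{-1}(x)$ otherwise. Set $a(x)=x+h(x)/2$. By (10) and the definition of $b_0$,

$$
\frac4\rho\,x\,dx=\frac{h}{h+2b(h)}\,\nu(dh)\quad\text{for }x=b(h),\qquad\qquad \frac4\rho\int_0^{b_0}x\,a(x)\,dx=\varepsilon . \tag{16}
$$

Consequently, for every measurable $\varphi\ge0$,

$$
\frac4\rho\int_0^{\bar b}x\,a(x)\,\varphi(h(x))\,dx=\varepsilon\varphi(0)+\frac12\int h\,\varphi(h)\,\nu(dh). \tag{17}
$$

Let $\Psi_a(u)=u^2/2$ for $|u|\le a$, and $\Psi_a(u)=a|u|-a^2/2$ otherwise. The next lemma is the core of the argument.

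**Lemma 11.** *Let $\xi$ be any continuous semimartingale with $\xi_0=0$, let $\theta$ be an adapted schedule, and set $Z=\xi-\theta$. Define*

$$
V_t=\frac4\rho\int_0^{\bar b}x\,\Psi_{a(x)}\big(\xi_t-\eta_t^{h(x)}\big)\,dx,\qquad P_t=\frac4\rho\int_0^{\bar b}x\,\Psi'_{a(x)}\big(\xi_t-\eta_t^{h(x)}\big)\,dx .
$$

*(i) There are a process $N$ and a continuous process $A$ of finite variation, with $A_0=0$, such that*

$$
dV=P\,d\xi+\frac1\rho N\,d\langle\xi\rangle-dA,\qquad N\ge(\bar b^2-Z^2)^+,\qquad dA\le dD. \tag{18}
$$

*(ii) If (11) holds, then $N=\bar b^2-Z^2$ and $A=D$.*

*(iii) For each $\delta>0$ there is $C_\delta$ such that $0\le V\le(1+\delta)G+C_\delta Z^2$.*

*(iv) If $p=\varepsilon+F(\infty)/2$ is finite, then $|P|\le p$ and $|V-G|\le p\,(|Z|+\bar b)$.*

*Proof.* (i) Fix $x$ and write $a=a(x)$, $h=h(x)$. The Itô–Tanaka and occupation formulas give

$$
d\Psi_a(\xi-\eta^h)=\Psi_a'(\xi-\eta^h)\,(d\xi-d\eta^h)+\tfrac12\,1_{\{|\xi-\eta^h|<a\}}\,d\langle\xi\rangle .
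$$

The integrands are bounded by $1+|\xi|+2\theta^*$, uniformly in $x$. After localization, the stochastic Fubini theorem gives the identity in (18), with

$$
N=\int_0^{\bar b}2x\,1_{\{|\xi-\eta^{h(x)}|<a(x)\}}\,dx,\qquad A_t=\frac4\rho\int_0^{\bar b}x\int_0^t\Psi_{a(x)}'\big(\xi-\eta^{h(x)}\big)\,d\eta^{h(x)}\,dx .
$$

Since $|\Psi_a'|\le a$, (17) gives $d\|A\|\le dD$. Since $\xi-\eta^h=Z+r^h$ and $|r^h|\le h/2$, the indicator equals one for $x>|Z|$. This gives the bound on $N$.

(ii) Under (11), $|Z|\le\bar b$. If $0<x<Z_t$, then $x<b(H^+_t)$, so $h(x)\le H^+_t$ and $r_t^{h(x)}=h(x)/2$. Thus $\xi_t-\eta_t^{h(x)}>a(x)$, and the indicator vanishes. The case $0<x<-Z_t$ is symmetric. Hence $N=\bar b^2-Z^2$.

By (4) and Lemma 9, $\eta^{h(x)}$ increases only when $\theta$ increases and $h(x)\le H^+$. At such times $Z=b(H^+)\ge x$, so $\xi-\eta^{h(x)}\ge a(x)$ and $\Psi'_{a(x)}=a(x)$. Decreases are symmetric, and (17) gives $A=D$.

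(iii) Use $\Psi_a(Z+r)\le\frac{1+\delta}2r^2+\frac{1+1/\delta}2Z^2$, the first identity in (16), and $r^0=0$.

(iv) By (3), $\int h\,\nu(dh)=F(\infty)$. Hence (17) shows that $|P|\le p$, and that $V$ is $p$-Lipschitz as a function of $\xi_t$. When $\xi_t=\theta_t$, (16) gives

$$
0\le G-V=\int\frac{b(h)}{h+2b(h)}\,(r^h)^2\,\nu(dh)\le\frac{\bar b}4F(\infty)\le p\,\bar b .\qquad\square
$$

**Lemma 12.** *Let $\varepsilon>0$ and $\xi=\varsigma W$. There is an adapted schedule that satisfies (11) and trades only on a Lebesgue-null set.*

*Proof.* Alternate buying and selling phases, starting with a buying phase at time zero. Suppose that a buying phase starts at a stopping time $s$, with $|Z_s|\le b_0$. For $u\ge\theta_s$, define

$$
\beta(u)=b\big(\max\{h\ge0:\ \eta^h_s+h/2\le u\}\big). \tag{19}
$$

By Lemma 9, $\beta$ is nondecreasing and right-continuous, with values in $[b_0,\bar b)$. Moreover, $b(H_t^+)=\beta(\theta_t)$ as long as $\theta$ does not decrease after $s$.

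With $M_t=\max_{[s,t]}\xi$, set

$$
\theta_t=\inf\{u\ge\theta_s:\ u+\beta(u)\ge M_t\},
$$

until $Z$ first reaches $-b_0$. This is a nondecreasing, 1-Lipschitz function of $M_t$, and it equals $\theta_s$ at time $s$.

Right-continuity gives $\theta_t+\beta(\theta_t)\ge M_t$, so $-b_0\le Z_t\le\beta(\theta_t)$ during the phase. Equality $\theta_t+\beta(\theta_t)=M_t$ holds unless $\theta_t$ is $\theta_s$ or a jump point of $\beta$. These countably many levels carry no mass under $d\theta$. Also, $d\theta$ is carried by $\{\xi=M\}$, which is Lebesgue-null. Hence (11) holds during the phase.

A selling phase is defined symmetrically, and ends when $Z$ reaches $b_0$. In each completed phase after the first, $\xi$ oscillates by at least $2b_0$. By continuity, only finitely many phases occur in bounded time. $\square$

*Proof of Theorem 5.* Let $J(\theta)<\infty$, so that $E[D_T]<\infty$ for every $T$. In the definition of $P$, bound $|\Psi_a'|$ by $a$ where $h\le1$, and by $|\xi|+\|\eta^h\|$ where $h>1$. By (16), $|P_t|\le C(1+|\xi_t|+D_t)$. The Burkholder–Davis–Gundy inequality then shows that $\int P\,d\xi$ is a martingale.

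Since $d\langle\xi\rangle/\rho=\kappa\,dt$, parts (i) and (iii) of Lemma 11 yield

$$
\kappa\bar b^2T\le E\left[\kappa\int_0^TZ^2dt+D_T+V_T\right]\le(1+\delta)J_T(\theta)+C_\delta E[Z_T^2]. \tag{20}
$$

As $K\ge0$, we have $\int_0^TE[Z^2_t]\,dt=O(T)$. Hence $E[Z_T^2]$ is bounded along some sequence $T\to\infty$. Dividing (20) by $T$ along that sequence and letting $\delta\downarrow0$ gives $J(\theta)\ge\kappa\bar b^2$.

Now let $\varepsilon>0$, and let $\theta=\hat\theta^\varepsilon$ be the schedule of Lemma 12. By Lemma 11(ii),

$$
\kappa\int_0^TZ^2dt+D_T+V_T=\kappa\bar b^2T+\int_0^TP\,d\xi .
$$

The local martingale on the right is bounded below on bounded time intervals, so its mean is at most zero. Since $V\ge0$, it follows that $J_T\le\kappa\bar b^2T+E[G_T]$.

By dominated convergence, $\int\min(h/2,y)^2\,\nu(dh)=o(y^2)$ as $y\to\infty$. Lemma 9(i), the bound $\theta^*\le\xi^*+\bar b$ and Doob's inequality then give $E[G_T]=o(T)$. Thus $J(\hat\theta^\varepsilon)=\kappa\bar b^2$.

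Finally, removing the spread only lowers the cost of $\hat\theta^\delta$. The claims for $\varepsilon=0$ therefore follow from (15). $\square$

*Proof of Corollary 6.* For a power law, $h\,\nu(dh)=\lambda(1-\alpha)\,d(h^\alpha)$. Equation (10) becomes

$$
(h+2b)\,d(b^2)=\ell^{3-\alpha}\,d(h^\alpha).
$$

The substitution $t=b^2/\ell^2$, $v=(h/\ell)^\alpha$ turns it into (12), and $h\to\infty$ corresponds to explosion.

For $\alpha=1/2$ and $t_0=0$, write $v=-w'/w$. Then $w''+2\sqrt t\,w=0$, with $w(0)=1$ and $w'(0)=0$. The solution is a multiple of $\sqrt t\,J_{-2/5}\big(\frac{4\sqrt2}5t^{5/4}\big)$, and $v$ explodes at its first zero. $\square$

### A.3. Proof of Theorem 7

Here the schedule is $U$, and $\lambda$ is small. Constants $C$ and $O(\cdot)$ terms depend only on $f,\mu,\sigma,\gamma$. The assumptions on $f$ give $F(\infty)=O(\lambda)$ and $\int h^2\nu(dh)=O(\lambda)$. Hence $|I|+G=O(\lambda)$.

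Consider (10) for the law $\lambda f$ and either of the half-spreads $\varepsilon$ and $\tilde\varepsilon=\varepsilon+\lambda^{3/2}$. On a fixed interval near zero, it coincides with the equation for the pure power law. The tail bound in Lemma 10, together with (15) and (13), gives in both cases

$$
\bar b^2=\ell^2\tau_\alpha(b_0^2/\ell^2)+O(\lambda),\qquad \bar b=O(\lambda^{1/3}), \tag{21}
$$

where $b_0$ refers to $\varepsilon$.

Without a spread, the cost does not control the variation of $U$, and so it does not directly control the term $Y\,dK$ in (9). The next lemma removes this difficulty.

**Lemma 13.** *For every admissible $U$, there is a process $\tilde Y$ with $\tilde Y_0=\bar Y$, $|\tilde Y-Y|\le C\lambda$, and*

$$
d\tilde Y=e^{-G}\big(m(Y)\,dt+\varsigma(Y)\,dW\big)+dU+dB,\qquad d\|B\|\le C\,dD .
$$

*Proof.* Let $c_h(u)=\frac12\min(u^2,h^2/4)$, whose total variation on $\mathbb R$ is $h^2/4$. Define

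$$
g_t(u)=\exp\Big(-\int c_h(u-\eta_t^h)\,\nu(dh)\Big)-1,\qquad \Phi_t=\int_{\eta^1_t}^{U_t}g_t(u)\,du .
$$

Then $g$ is jointly continuous, $g_t(U_t)=e^{-G_t}-1$, and $|g|+|\Phi|\le C\lambda$. For $s<t$,

$$
\Phi_t-\Phi_s-\int_{U_s}^{U_t}g_t\,du=-\int_{\eta^1_s}^{\eta^1_t}g_t\,du+\int_{\eta^1_s}^{U_s}(g_t-g_s)\,du .
$$

The right side is bounded in absolute value by

$$
C\lambda\,|\eta^1_t-\eta^1_s|+\frac14\int h^2\,|\eta^h_t-\eta^h_s|\,\nu(dh). \tag{22}
$$

By Lemma 9(iii), $dD\ge\frac12\big(\int_0^1h\,\nu(dh)\big)\,d\|\eta^1\|$, so $\lambda\,d\|\eta^1\|\le C\,dD$. In the integral in (22), use $h^2\le h$ for $h\le1$, and $d\|\eta^h\|\le d\|\eta^1\|$ for $h>1$. It follows that (22) is at most $C(D_t-D_s)$.

Summing over partitions with vanishing mesh shows that $\Phi-\int(e^{-G}-1)\,dU$ has variation measure at most $C\,dD$. By (9) and $K=G+D$,

$$
d(e^{-G}Y)=e^{-G}\big(m(Y)\,dt+\varsigma(Y)\,dW+dU+Y\,dD\big).
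$$

Hence $\tilde Y=e^{-G}Y-\Phi$ has the stated properties. $\square$

**Lemma 14.** *Let $b$ solve (10) with the half-spread $\tilde\varepsilon$. There is an admissible $U$ that satisfies (11) with $Z=\bar Y-Y$.*

*Proof.* Take $\lambda$ so small that $\bar b<\min(\bar Y,1-\bar Y)$ and $\varepsilon+F(\infty)/2<1$. Let $\Lambda(y)=\log\frac y{1-y}$. By Itô's formula, the equation for $Y\in(0,1)$ in (9) is equivalent to

$$
d\Lambda(Y)=d\log S+\frac{dU+Y\,dK}{Y(1-Y)} . \tag{23}
$$

Use phases as in Lemma 12. In a buying phase that starts at $s$, define $\beta$ by (19). Let $y(u)=\bar Y-\beta(u)$, and let $i(u)$ be the impact after a monotone purchase from $U_s$ to $u$. Set

$$
\Gamma(u)=\int_{U_s}^u\frac{1+y(w)\,(i(w)+\varepsilon)}{y(w)\,(1-y(w))}\,dw,\qquad R_t=\Lambda(Y_s)+\log\frac{S_t}{S_s},
$$

$$
U_t=\inf\Big\{u\ge U_s:\ \Gamma(u)-\Lambda(y(u))\ge\max_{[s,t]}(-R)\Big\},\qquad \Lambda(Y_t)=R_t+\Gamma(U_t).
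$$

The function $\Gamma-\Lambda\circ y$ is right-continuous and increases at least at a positive linear rate. As in Lemma 12, $U$ is continuous and nondecreasing, and $Y_t\ge y(U_t)$ with equality $dU$-almost everywhere. Hence (11) and (23) hold until $Z$ reaches $-b(0)$.

Selling phases are symmetric, with $-\varepsilon$ in place of $\varepsilon$. In each completed phase after the first, $Y$ crosses $[\bar Y-b(0),\bar Y+b(0)]$ without trading. This requires a fixed oscillation of $\log S$, so phases do not accumulate. $\square$

*Proof of Theorem 7.* We treat two cases together.

*Upper bound.* Here $U$ is any admissible schedule. Take $\tilde Y$ and $B$ from Lemma 13, and set $\chi=e^{-G}$. Use Lemma 11 with the half-spread $\varepsilon$, and set $\tilde D=D$.

*Lower bound.* Here $U$ is the schedule of Lemma 14. Take $\tilde Y=Y$, $dB=Y\,dK$ and $\chi=1$. Use Lemma 11 with the half-spread $\tilde\varepsilon$, so that $D$ in that lemma becomes $\tilde D=D+\lambda^{3/2}\|U\|$. In this case,

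$$
d\|B\|\le C\lambda\,d\|U\|\le C\lambda^{-1/2}\,d\tilde D .
$$

In both cases, set $Z=\bar Y-\tilde Y$ and $\xi=U+Z$, so that

$$
d\xi=-\chi\big(m(Y)\,dt+\varsigma(Y)\,dW\big)-dB .
$$

By Lemma 11(iv), $P=O(\lambda)$ and $V-G$ is bounded. Hence $|P|\,d\|B\|\le\omega\,d\tilde D$, with $\omega=C\lambda^{1/2}\le\frac12$.

Let $c=1-\omega$ for the upper bound and $c=1+2\omega$ for the lower bound. Define

$$
L=\log X+G-cV,\qquad \psi=\sigma Y+c\chi P\varsigma(Y)=\sigma Y+O(\lambda).
$$

Note that $\mu Y-\frac{\gamma\sigma^2}2Y^2=\frac{\mu^2}{2\gamma\sigma^2}-\kappa Z^2+O(\lambda)$. Equations (9) and (18) therefore give

$$
dL=\psi\,dW-\frac{1-\gamma}2\psi^2dt+\Big(\frac{\mu^2}{2\gamma\sigma^2}-\kappa\Theta+O(\lambda)\Big)dt+\big(c\,dA-dD+cP\,dB\big), \tag{24}
$$

where

$$
\Theta=Z^2+c\chi^2\,\frac{\varsigma(Y)^2}{\varsigma(\bar Y)^2}\,N .
$$

On $\{|Z|\le\bar b\}$, the coefficient of $N$ is $1+O(\lambda^{1/3})$, while $\bar b^2=O(\lambda^{2/3})$ by (21).

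For the upper bound, $N\ge(\bar b^2-Z^2)^+$ gives $\Theta\ge\bar b^2-C\lambda$ everywhere. The last term in (24) is at most $(c(1+\omega)-1)\,dD\le0$. Also $\log X\le L+C$, because $c\le1$, $V\ge0$ and $V-G$ is bounded. Thus

$$
\log\frac{X_T}{X_0}\le C+\Big(\frac{\mu^2}{2\gamma\sigma^2}-\kappa\bar b^2+C\lambda\Big)T+\int_0^T\psi\,dW-\frac{1-\gamma}2\int_0^T\psi^2dt . \tag{25}
$$

For the lower bound, Lemma 11(ii) gives $\Theta\le\bar b^2+C\lambda$ and $A=\tilde D$. The last term in (24) is at least $(c(1-\omega)-1)\,d\tilde D\ge0$. Also $\log X\ge L-C$, because $c\ge1$. Thus (25) holds with the inequality reversed and $-C$ in place of $C$.

We conclude as in the verification argument of Guasoni and Weber (2020). Since $\psi$ is bounded,

$$
E\exp\Big((1-\gamma)\int_0^T\psi\,dW-\frac{(1-\gamma)^2}2\int_0^T\psi^2dt\Big)=1 .
$$

The certainty equivalent $E[X^{1-\gamma}]^{1/(1-\gamma)}$ is increasing in $X$. Hence every admissible schedule has

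$$
\operatorname{ESR}(U)\le\frac{\mu^2}{2\gamma\sigma^2}-\kappa\bar b^2+C\lambda,
$$

and the schedule of Lemma 14 satisfies the reverse inequality with $-C\lambda$. Now (21) gives (14). $\square$

### A.4. Proof of Proposition 8

Let $\mathcal J(\varepsilon)=\kappa\bar b^2$ be the value of (8). For two solutions of (10) with distinct positive initial values, the difference $\Delta=\tilde b^2-b^2$ solves a linear equation, which gives

$$
\frac{\Delta(\infty)}{\Delta(0)}=\exp\Big(-\rho\int\frac{h\,\nu(dh)}{(b+\tilde b)(h+2b)(h+2\tilde b)}\Big).
$$

Let $\tilde b_0\to b_0$. Dominated convergence, (10), and $d(b_0^2)/d\varepsilon=\rho/(2b_0)$ yield

$$
\mathcal J'(\varepsilon)=\frac{\varsigma^2}{2b_0}\exp\Big(-\int_0^\infty\frac{2b'}{h+2b}\,dh\Big).
$$

This is the stated expression, because $\int_0^\infty b'/b\,dh=\log(\bar b/b_0)$.

For $\hat\theta^\varepsilon$, the process $Z$ is bounded and $E\|\hat\theta^\varepsilon\|_T<\infty$. By (20) and Theorem 5, $J_T(\hat\theta^\varepsilon)/T\to\mathcal J(\varepsilon)$. Applying (20) to the same schedule with another half-spread $\varepsilon'$ gives

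$$
\liminf_{T\to\infty}\,(\varepsilon'-\varepsilon)\,\frac{E\|\hat\theta^\varepsilon\|_T}T\ge\mathcal J(\varepsilon')-\mathcal J(\varepsilon).
$$

Letting $\varepsilon'\to\varepsilon$ from both sides shows that average volume converges to $\mathcal J'(\varepsilon)$.

Finally, the exponent in the statement is at most $\int_0^{\bar b}\min\big(1/x,\ h(x)/(2x^2)\big)\,dx$. For a power law with $\varepsilon=0$, equation (12) gives $h(x)=O(x^{3/\alpha})$ as $x\downarrow0$. By (15), $h(x)$ is no larger when $\varepsilon>0$, and $\bar b$ has a finite positive limit as $\varepsilon\downarrow0$. Hence volume stays bounded. $\square$
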